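# Concatenating Frames: Exact Trajectories from Interrupted Experience

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the theory of reinforcement learning concerns one long trajectory, while experience is often collected in short runs. Cybenko, Gray and Moizumi connected the two by concatenating the runs, which they call frames, after deleting the beginning of each. We ask how much has to be deleted. We find the exact asymptotic answer for finite irreducible chains, and show that keeping one unbroken piece of each frame is as efficient as cutting the frames into single transitions. The procedure knows nothing about the chain, and its output is an exact realization even when an adversary chooses the restarts. For long frames of an aperiodic chain, the worst-case loss per frame tends to the mixing time of Lovász and Winkler. We also study how many partial trajectories must be kept open. For reversible chains and long frames, keeping $K$ of them adds at most Kemeny's constant divided by $K$, and this term is exact under stationary restarts.

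## 1 Introduction

Experience comes to a learning system in two forms. In the continuing form, the system follows a single trajectory forever. In the interrupted form, it follows the process for a while and is then moved elsewhere. Many guarantees are proved for the first form, including finite-time bounds for Q-learning [10] and the convergence of temporal difference learning with linear approximation [15]. The second form arises whenever a simulator is reset or exploration alternates with another activity.

In their analysis of on-line Q-learning, Cybenko, Gray and Moizumi [4] pass from the second form to the first. They observe a Markov chain in *frames* of $N$ steps, each begun at an arbitrary state, where $N$ is twice the cover time. To extend a trajectory, they wait for a later frame to visit its last state within the first $N/2$ steps, and append the rest of that frame. They need only that this can be repeated forever. Our question is quantitative: **how many steps per interruption must be given up to obtain an exact, uninterrupted realization?**

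We have not found this question in the literature. There are three neighboring lines of work.

- **Splicing with chosen restarts** – Parallel trajectory splicing [13] and distributed random walk algorithms [5, 9] join short runs end to end. They can do so because they decide where the runs begin.
- **Replay of single transitions** – One can keep a queue of observed transitions at each state and walk through the queues, as in [12]. This works with restarts that we do not control, but it may cut a frame at every step.
- **Burn-in** – Deleting a fixed initial part of each run generally leaves a bias that more runs do not remove [6]. Couplings remove the bias if we control the simulator [8]. For an unknown chain that can only be watched, Propp and Wilson [14] obtain one exact stationary sample in time of the order of the cover time.

Our method is a small change to that of [4]. We grow $K$ trajectories at once, called *strands*, and attach each frame to the first strand whose end it touches. For large $K$ this deletes as little as any method can, including replay of single transitions. It needs no control of the restarts and no estimate of the chain.

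Table 1 summarizes the results for long frames. Here $T$ is the mixing time of Lovász and Winkler [11], $\kappa$ is Kemeny's constant and $h$ is the largest expected hitting time. Both $\kappa$ and $h$ can be exponentially larger than $T$.

| Method | Least worst-case loss per frame |
|---|---|
| One strand, as in [4] | between $\max(T,\kappa)$ and $T+\kappa$ |
| $K$ strands, reversible chain | between $\max(T,\kappa/K)$ and $T+\kappa/K$ |
| $K\ge (h/\epsilon)\log(1/\epsilon)$ strands, any chain | $(1+O(\epsilon))\,T$ |
| One realization, one piece per frame | $T$ |
| One realization, unrestricted cutting | $T$ |

Table 1: The cost of an interruption for an aperiodic chain as $N\to\infty$

Section 2 sets up the model and Section 3 reviews hitting times. Section 4 analyzes the rule with $K$ strands. Section 5 assembles strands into a single realization and proves that nothing does better. Section 6 discusses consequences and open questions.

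## 2 Frames and Strands

Fix a controlled Markov process with a finite state set $X$, $|X|\ge2$, and a stationary, possibly randomized, policy. We assume that the resulting transition matrix $P$ is irreducible and write $\pi$ for its stationary distribution. The motivating case is the uniformly random policy. One may also take $X$ to be the set of state-action pairs, as in [4]. Transitions may carry actions and costs as labels, which our procedures never inspect. A *realization* is an infinite sequence of transitions with the law of the uninterrupted process.

Frame $i$ consists of $N$ transitions through states $X^i_0,\dots,X^i_N$. Given everything observed before it, each transition has the law that the process prescribes at its starting state. The *restart* $X_0^i$ is arbitrary, and we write $\mu_i$ for its conditional law given the past. It may depend on all earlier frames, as it does in [4] through the Q-table. If $\mu_i=\mu$ for all $i$, we speak of *independent restarts with law* $\mu$.

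A *strand* is a path under construction and its *tip* is its last state. A *$K$-strand rule* starts with $K$ empty paths at fixed states. It reads frame $i$ up to a stopping time $\tau_i\le N$ and deletes the transitions read. If $\tau_i<N$, the state $X^i_{\tau_i}$ must be a tip. The rule then names a strand with this tip and appends the rest of the frame to it. A rule may know $P$ and may use independent random choices, which we count as part of the past. Its loss after $n$ frames is
$$D_n=\tau_1+\dots+\tau_n .$$

The concatenation in [4] is a one-strand rule. The *first-contact rule* takes $\tau_i$ to be the first time the frame is at any tip, or $N$ if there is no such time. Among strands with the same tip it chooses the lowest numbered. It needs to remember only the tips.

Strands are exact however the restarts are chosen. The argument is the familiar one of sampling in advance, as with the stacks of [14].

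**Proposition** – Consider finitely or countably many strands with fixed initial states. Suppose that before each transition is revealed, a procedure decides either to delete it or to append it to a named strand whose tip is the current state. Then the experiment can be constructed together with independent realizations $Y^1,Y^2,\dots$ so that strand $j$ is always an initial part of $Y^j$.

**Proof** – Draw the $Y^j$ first. Generate restarts, decisions and deleted transitions from their conditional laws, using fresh randomness. When a transition is to be appended to strand $j$, take it to be the first unread transition of $Y^j$. By induction on the number of steps, the unread parts of the $Y^j$ are, given the past, independent realizations from the current tips. Every transition therefore has the required conditional law, and so the whole experiment has the required law. ∎

## 3 Lovász and Winkler's Mixing Time

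The facts about hitting times in this section are standard [1, 2]. Let $H(x,y)$ be the expected time to reach $y$ from $x$, with $H(y,y)=0$. Write $H(\mu,y)=\sum_x\mu(x)H(x,y)$ and put
$$G(x,y)=H(x,y)-H(\pi,y),\qquad h=\max_{x,y}H(x,y),\qquad \kappa=\sum_y\pi(y)H(\pi,y).$$
Let $d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{TV}$. This is nonincreasing, and it tends to zero if $P$ is aperiodic.

Since the mean return time to $y$ is $1/\pi(y)$,
$$\sum_zP(x,z)H(z,y)=H(x,y)-1+\frac{\mathbf 1\{x=y\}}{\pi(y)}.\tag{1}$$

We also need an equation in the second variable. Let $\Pi$ be the matrix with all rows equal to $\pi$, and let $Z(x,y)=-\pi(y)G(x,y)$. Then $\Pi Z=0$, and (1) says that $(I-P)Z=I-\Pi$. Thus $Z=(I-P+\Pi)^{-1}(I-\Pi)$. This matrix commutes with $P$, so $Z(I-P)=I-\Pi$. In terms of the reversed chain $\hat P(z,y)=\pi(y)P(y,z)/\pi(z)$, the off-diagonal entries give
$$G(x,z)=1+\sum_y\hat P(z,y)G(x,y)\qquad(x\ne z).\tag{2}$$
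If $P$ is reversible, then $Z$ is self-adjoint in $\ell^2(\pi)$, and so $G$ is symmetric.

**Theorem (Lovász and Winkler [11])** – Among randomized stopping rules that start with law $\sigma$ and stop with law $\sigma'$, the least expected length is $\max_y\{H(\sigma,y)-H(\sigma',y)\}$. Such a rule attains the minimum if and only if there is a state from which it never takes a step.

**Proof** – See [11], and the account in [2]. ∎

Their *mixing time* is the cost of reaching $\pi$ from the worst state:
$$T=\max_{x,y}G(x,y).$$
Their optimal rules are computed from $P$. We use their theorem only to interpret our bounds, but it suggests why first contact should be efficient: no deleted transition ever leaves a tip.

Now consider one frame $X_0,\dots,X_N$ with restart law $\mu$, and a stopping time $\tau\le N$. Throughout the paper we write
$$a=X_\tau,\qquad b=X_N,\qquad \delta(y)=H(b,y)-H(a,y),$$
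$$W(y)=\#\{t<\tau:X_t=y\},\qquad \ell(\mu,y)=H(\mu,y)-H(\mu P^N,y).$$
By (1), the process $H(X_t,y)+t-\#\{s<t:X_s=y\}/\pi(y)$ is a martingale. Optional stopping gives, for every $y$,
$$E\tau=\ell(\mu,y)+E\delta(y)+\frac{EW(y)}{\pi(y)}.\tag{3}$$

Taking $\tau=N$ shows that the two expressions in the following definition agree:
$$\lambda(\mu)=\max_y\ell(\mu,y)=N-\min_y\frac1{\pi(y)}\sum_{t=0}^{N-1}\mu P^t(y).\tag{4}$$
This will be the cost of an interruption. We also need its worst case and a slightly larger quantity:
$$\lambda_N=\max_\mu\lambda(\mu),\qquad \theta_N=\max_{x,y,\mu}\{H(x,y)-H(\mu P^N,y)\}.$$
The sums in (4) total $N$ over all $y$, so $\lambda(\mu)\ge 0$. Also $|H(\mu P^N,y)-H(\pi,y)|\le h\,d(N)$. Hence
$$0\le\lambda(\mu)\le\lambda_N\le\theta_N\le h,\qquad |\lambda_N-T|\le h\,d(N),\qquad|\theta_N-T|\le h\,d(N).\tag{5}$$

## 4 The First-Contact Rule

Our first result is that first contact, with enough strands, is nearly optimal for every chain and every frame length.

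**Theorem 1** – Let $P$ be irreducible and $N\ge1$.

1. Under independent restarts with law $\mu$, every $K$-strand rule satisfies $ED_n\ge n\lambda(\mu)-Kh$.
2. Let $0<\epsilon<1$ and $K\ge(h/\epsilon)\log(1/\epsilon)$. Under arbitrary restarts, the first-contact rule satisfies
$$(1-\epsilon)^2ED_n\le\sum_{i=1}^nE\lambda(\mu_i)+3\epsilon\theta_Nn+Kh .$$

**Proof** – When we discuss a single frame, expectations are conditional on the past before its restart. Let $y_1,\dots,y_K$ be the tips and put
$$\phi(y)=\sum_{j=1}^KG(y_j,y).$$
A frame moves one tip from $a$ to $b$, or moves nothing and has $a=b$. In both cases it adds $\delta(y)$ to $\phi(y)$. Moving one tip changes $\phi(y)$ by at most $h$, so its values at any two configurations differ by at most $Kh$.

**Step 1. The Lower Bound** – Choose $y$ with $\ell(\mu,y)=\lambda(\mu)$. By (3), $E\tau\ge\lambda(\mu)+E\delta(y)$. The terms $\delta(y)$ telescope over the frames, which proves part 1.

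**Step 2. Weights That Favor the Tips** – For the first-contact rule, the last term of (3) vanishes whenever $y$ is a tip. The tips move, so we need a single potential whose increments are governed mostly by the current tips. We use the exponential potential of on-line prediction [3]. With $\eta=\epsilon/h$, let
$$\Phi=-\frac1\eta\log\sum_y\pi(y)e^{-\eta\phi(y)},\qquad w(y)=\frac{\pi(y)e^{-\eta\phi(y)}}{\sum_z\pi(z)e^{-\eta\phi(z)}}.$$
Moving one tip changes $\Phi$ by at most $h$.

Suppose that $z$ is not a tip. Summing (2) over the tips gives $\phi(z)=K+\sum_y\hat P(z,y)\phi(y)$. By Jensen's inequality,
$$e^{-\eta\phi(z)}\le e^{-\eta K}\sum_y\hat P(z,y)e^{-\eta\phi(y)}.$$
Multiply by $\pi(z)$, sum over all such $z$, and use $\pi\hat P=\pi$. The total weight $u$ that $w$ gives to states that are not tips then satisfies
$$u\le e^{-\eta K}\le\epsilon.\tag{6}$$

**Step 3. The Drift of the Potential** – Let $\Delta\Phi$ be the change of $\Phi$ in one frame. We have $|\eta\delta(y)|\le1$. Using $-\log v\ge1-v$, and $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get
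$$\Delta\Phi=-\frac1\eta\log\sum_yw(y)e^{-\eta\delta(y)}\ge\sum_yw(y)\left(\delta(y)-\eta\delta(y)^2\right).$$

The negative part $\delta^-(y)=\max(0,-\delta(y))$ is at most $\max_xH(x,y)-H(b,y)$. Since $b$ has law $\mu P^N$, it follows that $E\delta^-(y)\le\theta_N$. Also
$$\eta\delta(y)^2\le\epsilon|\delta(y)|=\epsilon\left(\delta(y)+2\delta^-(y)\right).$$
The weights are fixed before the frame begins, so
$$E\Delta\Phi\ge(1-\epsilon)\sum_yw(y)E\delta(y)-2\epsilon\theta_N .$$

If $y$ is a tip, then $W(y)=0$, and (3) gives $E\delta(y)\ge E\tau-\lambda(\mu)$. For every other $y$ we have $E\delta(y)\ge-\theta_N$. By (6),
$$\sum_yw(y)E\delta(y)\ge(1-u)(E\tau-\lambda(\mu))-u\theta_N\ge(1-\epsilon)E\tau-\lambda(\mu)-\epsilon\theta_N .$$
Combining the last two displays,
$$E\Delta\Phi\ge(1-\epsilon)^2E\tau-\lambda(\mu)-3\epsilon\theta_N.\tag{7}$$
This holds for every configuration of tips and every $\mu$. The total change of $\Phi$ over $n$ frames is at most $Kh$, so summing (7) proves part 2. ∎

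Under independent restarts, the loss per frame therefore tends to $\lambda(\mu)$ as $K\to\infty$. When $N=1$, the fraction kept tends to $\min_y\mu(y)/\pi(y)$. This is the best acceptance rate for rejection sampling from $\mu$ to $\pi$, reached without knowing either law. In that special case the tips behave as the customers of a closed queueing network, and the limit is the bottleneck phenomenon of Gordon and Newell [7].

We next ask what a small number of strands costs. For reversible chains there is a sharp answer.

**Theorem 2** – Suppose that $P$ is reversible or that $K=1$, and let $\rho_N=2h\,d(\lceil N/2\rceil)$.

1. If $\lambda(\mu_i)\le\bar\lambda$ for all $i$, where $\bar\lambda$ is a constant, the first-contact rule satisfies
$$\limsup_n\frac{ED_n}n\le\bar\lambda+\frac{\kappa+\rho_N+4h^2/N}K .$$
If $P$ is reversible, the left side is also at most $\bar\lambda+h/K$.
2. Under independent restarts with law $\pi$, every $K$-strand rule satisfies
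$$\liminf_n\frac{ED_n}n\ge\frac{\kappa-\rho_N}{K+4h/N}.$$

**Proof** – We add up (3) over the tips and identify the part that does not telescope.

**Step 1. An Energy for the Tips** – Let $\Psi=\sum_{j\le j'}G(y_j,y_{j'})$. Suppose that the tip of strand $I$ moves from $a$ to $b$. By the symmetry of $G$, which is not needed if $K=1$,
$$\Delta\Psi=\sum_{j\ne I}\delta(y_j)+G(b,b)-G(a,a).$$
Since $\delta(y_I)=G(b,a)-G(a,a)$, we obtain
$$\sum_j\delta(y_j)=\Delta\Psi+R,\qquad\text{where } R=G(b,a)-G(b,b).$$
This also holds if $\tau=N$, when all its terms vanish. So (3) gives, for every $K$-strand rule,
$$K\,E\tau=\sum_j\ell(\mu,y_j)+E\Delta\Psi+ER+\sum_j\frac{EW(y_j)}{\pi(y_j)}.\tag{8}$$

**Step 2. The Remainder** – For fixed $a$, the function $b\mapsto R=G(b,a)+H(\pi,b)$ has oscillation at most $2h$ and has mean $\kappa$ under $\pi$. Given the past at time $\tau$, the state $b$ has law $P^{N-\tau}(a,\cdot)$. Therefore
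$$|ER-\kappa|\le2h\,E\,d(N-\tau)\le\rho_N+2h\Pr(\tau>N/2)\le\rho_N+\frac{4h}NE\tau.\tag{9}$$
If $P$ is reversible, we also have $R=G(a,b)-G(b,b)=H(a,b)\le h$.

**Step 3. Averaging over Frames** – The energy $\Psi$ is bounded, so its increments contribute nothing to the long-run average. For the first-contact rule, the first sum in (8) is at most $K\bar\lambda$ and the last sum is zero. Moreover $E\tau\le h$, because $\tau$ is at most the hitting time of any one tip. With Step 2 this proves part 1.

If $\mu=\pi$, the first sum in (8) is zero, and for any rule the last sum is nonnegative. With (9) this gives $(K+4h/N)E\tau\ge\kappa-\rho_N+E\Delta\Psi$, which proves part 2. ∎

Suppose in addition that $P$ is aperiodic, and let $N\to\infty$. Since $\lambda(\pi)=0$, the least loss per frame under stationary restarts tends to exactly $\kappa/K$, and first contact attains this limit. For the worst restarts, Theorems 1 and 2 together with (5) place it between $\max(T,\kappa/K)$ and $T+\kappa/K$. These bounds differ by a factor of at most two.

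As an example, take $r$ binary switches, where an action sets one switch to a chosen value and actions are uniformly random. Let $C$ be the first time by which every switch has been set. Then $P^t(x,y)/\pi(y)\ge\Pr(C\le t)$, with equality when $y$ is opposite to $x$. By (4),
$$\lambda_N=E\min(C,N)\le r(1+\log r).$$
On the other hand, $\kappa$ and $h$ are of order $2^r$ [1], and $d(t)\le re^{-t/r}$. For every $N\ge2h$, which includes twice the cover time, a single strand thus loses order $2^r$ steps per frame under stationary restarts. With $\lceil h\rceil$ strands, first contact loses at most $r(1+\log r)+1$ under any restarts.

## 5 Universal On-line Concatenation

So far we have produced $K$ trajectories, whereas the original problem asks for one. Define an *exact concatenation* to be a realization whose transitions are taken from the frames, each at most once. We put no other restriction on it. It may be chosen with knowledge of $P$ and of all the frames, and it may cut and reorder them at will. Let $L_n$ be the length of its longest initial part that uses only the first $n$ frames.

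Every state must be supplied by the frames. We say that the frames are *covering* if there is a constant $p>0$ such that, for every state $y$, each frame contains a transition out of $y$ with conditional probability at least $p$, given the past before its restart. This holds for all restarts if $N$ exceeds the diameter of the transition graph, and in particular if $N\ge|X|$. Under independent restarts it is necessary for an exact concatenation to exist.

**Theorem 3** – Let $P$ be irreducible and fix a state $o$.

1. Under independent restarts with law $\mu$, every exact concatenation satisfies, with probability 1,
$$\limsup_n L_n/n\le N-\lambda(\mu).$$
2. There is a deterministic on-line procedure, not depending on $P$, that keeps at most one unbroken piece of each frame and has the following property. Under any restarts for which the frames are covering, its output is an exact concatenation starting at $o$, and with probability 1,
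$$L_n\ge nN-\sum_{i=1}^n\lambda(\mu_i)-O(n^{3/4}\log n).$$

**Proof** – We first prove part 1, and then construct and analyze the procedure. Asymptotic statements hold with probability 1, and their constants may depend on $P$, $N$, $p$ and the sample path.

**Step 1. The Scarcest State** – Fix $y$. The frames are independent and identically distributed, so the first $n$ contain $n\sum_{t<N}\mu P^t(y)+o(n)$ transitions out of $y$. Since $L_n\to\infty$, the ergodic theorem shows that the first $L_n$ transitions of the output include $(\pi(y)+o(1))L_n$ of them. The second count cannot exceed the first. Minimizing over $y$ and using (4) proves part 1.

**Step 2. A Staged Procedure** – An *excursion* is a path from $o$ up to its first return to $o$. Stage $k=1,2,\dots$ builds $k^2$ numbered strands. Each starts at $o$ and is *closed* when it has completed $k$ excursions. The stage begins with its first $k$ strands open.

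Each frame is attached by first contact to an open strand. Its transitions are appended until the frame ends or the strand closes, and any remainder is deleted. After a frame in which a strand closes, the next strand of the stage is opened, if there is one. When all $k^2$ strands are closed, they are written to the output in numerical order. The next stage begins with the next frame.

Apply the Proposition. A strand of stage $k$ is an initial part of the first $k$ excursions of its realization $Y^j$, so each stage needs only finitely many transitions. Every frame supplies at least one with conditional probability at least $p$, so every stage ends. The output is therefore a sequence of independent, identically distributed excursions, which is a realization from $o$.

**Step 3. The Length of the Stages** – Let $\Lambda_k$ be the total length of the $k^3$ excursions of stage $k$, and let $M_k$ be the length of the longest. Excursion lengths have exponential tails, so the Borel–Cantelli lemma gives $M_k=O(\log k)$. By the strong law, $\sum_{k\le m}\Lambda_k$ is of order $m^4$.

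We will use three times the fact that a martingale with bounded increments is $O(\sqrt{n\log n})$, which follows from Azuma's inequality. Let $m=m(n)$ be the stage containing frame $n$. Counting the frames that supply a transition gives
$$pn-O(\sqrt{n\log n})\le\sum_{k\le m}\Lambda_k .$$
In the other direction, $\sum_{k<m}\Lambda_k\le L_n\le nN$. Hence $m(n)$ is of order $n^{1/4}$. Since $\Lambda_m\le m^3M_m$,
$$\sum_{k\le m}\Lambda_k\le L_n+O(n^{3/4}\log n).\tag{10}$$

Call a frame of stage $k$ *full* if $k$ strands are open when it begins, and *late* otherwise. In each stage the full frames come first. The late frames extend fewer than $k$ strands in all, so at most $k^2M_k$ of them supply a transition. If $C_n$ of the first $n$ frames are late, then
$$pC_n\le\sum_{k\le m}k^2M_k+O(\sqrt{n\log n})=O(n^{3/4}\log n).\tag{11}$$

**Step 4. The Yield of the Full Frames** – Let $\epsilon_k=h(\log k)/k$. For large $k$ we have $\epsilon_k<1$ and $k\ge(h/\epsilon_k)\log(1/\epsilon_k)$. We omit the finitely many frames of the earlier stages, which changes our sums by $O(1)$. Let $\Phi_k$ be the potential of Theorem 1 for $K=k$ and $\epsilon=\epsilon_k$. It is used only in the analysis.

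Let $i$ be a full frame of stage $k$, and let $q_i$ be the configuration of open tips when it begins. Let $q_i^+$ be the configuration that would result if the whole frame after first contact were appended. Put
$$\xi_i=N-\tau_i+\Phi_k(q_i^+)-\Phi_k(q_i).$$
Then $|\xi_i|\le N+h$. By (7), together with $E\tau\le h$ and $\theta_N\le h$,
$$E[\xi_i\mid\text{past}]\ge N-\lambda(\mu_i)-5h\epsilon_k.\tag{12}$$

If no strand closes in frame $i$, then $N-\tau_i$ transitions are kept and $q_{i+1}=q_i^+$. A strand closes in at most $k^2$ frames of the stage. In such a frame, $N-\tau_i$ exceeds the number kept by at most $N$. If the next frame is a full frame of the same stage, then $q_{i+1}$ is obtained from $q_i^+$ by moving one tip to $o$, which changes $\Phi_k$ by at most $h$. So over any initial run of the full frames of stage $k$, telescoping gives
$$\sum\xi_i\le\Lambda_k+k^2(N+h)+kh.\tag{13}$$

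Now sum over the full frames $i\le n$. By (12), (13) and the martingale bound,
$$\sum_{i\le n,\ i\text{ full}}(N-\lambda(\mu_i))\le\sum_{k\le m}\Lambda_k+O(m^3)+5h\sum_{i\le n}\epsilon_{m(i)}+O(\sqrt{n\log n}).$$
By Step 3, $\epsilon_{m(i)}=O(i^{-1/4}\log i)$. With (10), the right side is at most $L_n+O(n^{3/4}\log n)$. Including the late frames adds at most $NC_n$ to the left side, and (11) completes the proof. ∎

Under independent restarts the two parts match, so a single procedure has the optimal yield $N-\lambda(\mu)$ for every $P$ and $\mu$ for which an exact concatenation exists. When $N$ exceeds the diameter, the least worst-case loss per frame is exactly $\lambda_N$, and an adaptive adversary can force no more than one who always restarts at the same worst state. For aperiodic chains, $\lambda_N\to T$ by (5).

## 6 Discussion

An interruption costs $\lambda(\mu)$ steps. Knowing the chain, seeing the frames in advance and cutting them into single transitions do not lower this cost. The frames need not be as long as the cover time, or even as long as the mixing time. Because the output of Theorem 3 is exact, guarantees for an uninterrupted trajectory under the same policy, such as those of [10, 15], apply to it unchanged. Tabular Q-learning does not need this in order to converge. It matters for methods that depend on the state frequencies or on long stretches of consecutive transitions.

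First contact can also be read as a burn-in rule for many short runs. By the Proposition and the ergodic theorem, the state frequencies of the retained transitions converge to $\pi$ as their number grows, with $N$ and $K$ held fixed. Step 1 of Theorem 3 uses only this convergence. So no way of deleting data that removes the initial bias can delete less per run than first contact does in the limit of large $K$.

Several questions remain. For chains that are not reversible, order $h$ strands bring the loss on long frames down to order $T$. We do not know whether order $h/T$ strands suffice, as they do in the reversible case. The lower bound $\kappa/K$ concerns rules that keep the whole end of a frame and do not look ahead, and other rules with $K$ strands may do better. We have not optimized the error term in Theorem 3. Finally, contact requires exact equality of states, so a continuum of states would call for either a regeneration structure or an approximate notion of contact.

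## References

[1] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[2] A. Beveridge. A hitting time formula for the discrete Green's function. arXiv:1505.06989, 2015.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[4] G. Cybenko, R. Gray, and K. Moizumi. Q-learning: A tutorial and extensions. Presented at *Mathematics of Artificial Neural Networks*, Oxford, 1995.

[5] A. Das Sarma, D. Nanongkai, G. Pandurangan, and P. Tetali. Distributed random walks. *Journal of the ACM*, 60(1), 2013.

[6] P.W. Glynn and P. Heidelberger. Analysis of initial transient deletion for replicated steady-state simulations. *Operations Research Letters*, 10:437–443, 1991.

[7] W.J. Gordon and G.F. Newell. Closed queuing systems with exponential servers. *Operations Research*, 15:254–265, 1967.

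[8] P.E. Jacob, J. O'Leary, and Y.F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society B*, 82:543–600, 2020.

[9] J. Łącki, S. Mitrović, K. Onak, and P. Sankowski. Walking randomly, massively, and efficiently. In *Proceedings of STOC*, 2020. arXiv:1907.05391.

[10] G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. arXiv:2006.03041, 2020.

[11] L. Lovász and P. Winkler. Efficient stopping rules for Markov chains. In *Proceedings of STOC*, 1995.

[12] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. In *Proceedings of AAAI*, 2016.

[13] D. Perez, E.D. Cubuk, A. Waterland, E. Kaxiras, and A.F. Voter. Long-time dynamics through parallel trajectory splicing. *Journal of Chemical Theory and Computation*, 12:18–28, 2016.

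[14] J.G. Propp and D.B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*, 27:170–217, 1998.

[15] J.N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42:674–690, 1997.
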